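\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}

\newcommand{\pf}{\noindent{\sc Proof.\ }}
\newcommand{\epf}{\hfill$\dashv$\medskip}
\newcommand{\A}{\mathbb{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\ra}{\mathrel{\alpha}}
\newcommand{\rb}{\mathrel{\beta}}

\title{Finitely-Valued Modal Logics without Iterative Axioms: A Decidability Dichotomy and Coalgebraic Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study modal logics whose axioms contain no nested modalities, over a finite FL$_{ew}$-algebra $\A$ with finitely many additional operations. In the two-valued case, such a logic has a complete coalgebraic semantics and, if finitely axiomatized, is decidable. Both properties can fail with finitely many truth values. Our main result is a dichotomy: global derivability from finite sets of premises is decidable in every finitely axiomatized rank-1 logic over $\A$ if and only if every subdirectly irreducible algebra in the variety generated by $\A$ has linearly ordered congruences. When $\A$ has a constant for each truth value, the same condition determines whether all finitely axiomatized non-iterative logics have decidable sets of theorems. We also construct a finite FL$_{ew}$-algebra, without additional operations, over which finitely many rank-1 axioms have an undecidable set of theorems. Finally, we characterize the algebras $\A$ over which every finitely axiomatized rank-1 logic is coalgebraically complete. The directly indecomposable ones are exactly the primal ones.
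\end{abstract}

\section{Introduction}
Coalgebraic modal logic studies transition systems through axioms that describe a single transition \cite{Pat}. These axioms have \emph{rank 1}: each variable occurs under exactly one modality. They are a special case of \emph{non-iterative} axioms, in which modalities are never nested. Two general theorems explain why such axioms behave well. Lewis \cite{Lewis} proved that every finitely axiomatized non-iterative logic has the finite model property and is decidable. Schr\"oder and Pattinson \cite{SP} proved that every rank-1 logic is sound and complete, also at the one-step level, for a suitable functor. Coalgebraic finite model constructions and the extension of completeness to non-iterative logics are given in \cite{Sch,FS}.

Modal logics over a finite algebra of truth values have been developed for Heyting algebras \cite{Fit}, residuated lattices \cite{Bou} and {\L}ukasiewicz chains \cite{HT}. Using the many-valued predicate liftings of \cite{BD}, Lin and Liau \cite{LL} showed that one-step completeness implies completeness in three finitely-valued languages, and they obtained finite models by filtration. They asked what happens in languages that cannot express their own truth values. They also asked for one-step complete systems, observing that the method of \cite{SP} has no evident many-valued counterpart. Kurz, Poiger and Teheux \cite{KPT} have since obtained one-step complete logics over semi-primal algebras by lifting classical ones. Hansen and Poiger \cite{HP} use a form of one-step completeness as a hypothesis for many-valued dynamic logics.

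These works begin with a semantics. We begin with arbitrary axioms and ask for which algebras the two classical theorems hold. One might expect finiteness to be enough, at least for decidability, since finitely many truth values can be coded by Boolean ones. It is not enough. Let $\A$ be a finite FL$_{ew}$-algebra with finitely many additional operations, and consider logics with finitely many modalities. Call $\A$ \emph{congruence-linear} if every subdirectly irreducible algebra in its variety has a chain of congruences. We prove the following.
\begin{enumerate}
\item If $\A$ is congruence-linear, global derivability from finite sets of premises is decidable in every finitely axiomatized non-iterative logic. Otherwise it is undecidable for some finite set of rank-1 axioms (Theorem~\ref{dich}). All chains and all algebras with the Baaz Delta are on the decidable side. A five-element Heyting algebra is on the other.
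\item If $\A$ has canonical constants, as in \cite{Fit} and the general completeness results of \cite{Bou}, then all finitely axiomatized non-iterative logics have decidable sets of theorems exactly when $\A$ is congruence-linear (Theorem~\ref{lewis}).
\item Over a certain finite FL$_{ew}$-algebra without additional operations, some finite set of rank-1 axioms has an undecidable set of theorems (Theorem~\ref{pure}).
\item All finitely axiomatized rank-1 logics over $\A$ are coalgebraically complete exactly when each subdirectly irreducible algebra in its variety is a simple quotient of $\A$ (Theorem~\ref{compl}). Among the three languages of \cite{LL}, the one with Delta and canonical constants makes every one-step system one-step complete for a suitable functor. The other two, given at least three truth values, have consistent one-step systems without any coalgebraic model.
\end{enumerate}

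Congruence-linearity comes from universal algebra. Idziak \cite{Id1,Id2} showed that it characterizes the finitely generated arithmetical varieties whose finite members have a decidable first-order theory. We take from that subject the decomposition of finite algebras along trees and the use of incomparable congruences to code graphs. Our difficulty is that rank-1 axioms can neither quantify over the vertices of such a graph nor say that two transitions commute. We overcome this by building larger and larger grids in successive layers of a model. On the decidable side, we replace filtration by an algebraic form of Lewis's construction, which is a variant of the reflections of \cite{BOP}.

Sections~\ref{s2} and~\ref{s3} introduce the algebras and the logics. Section~\ref{s4} proves decidability and Section~\ref{s5} undecidability. Section~\ref{s6} treats completeness, and Section~\ref{s7} lists the questions that remain.

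\section{Preliminaries on Algebras of Truth Values}\label{s2}
An FL$_{ew}$-algebra is a bounded lattice with a commutative monoid operation $\odot$, whose unit is the top element $1$, and an operation $\to$ such that $x\odot y\le z$ iff $y\le x\to z$. We put $\neg x=x\to0$ and $x\leftrightarrow y=(x\to y)\odot(y\to x)$. Powers refer to $\odot$.

\begin{defn}
A \emph{truth algebra} is a finite FL$_{ew}$-algebra with at least two elements, expanded by finitely many (possibly no) further operations. It has \emph{canonical constants} if each element $d$ is named by a constant $\bar d$. It is \emph{primal} if every finitary operation on its domain is a term operation.
\end{defn}

The truth algebras of \cite{LL} are of three kinds: the $n$-element {\L}ukasiewicz chains $\text{\L}_n$; algebras with canonical constants and $\Delta$, the characteristic function of $\{1\}$; and \emph{valuation algebras}, which carry the characteristic functions of all singletons and all principal upsets.

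Fix a truth algebra $\A$ with domain $A$. Let $\V$ be the variety it generates, and let $\Q$ be the class of algebras embeddable in powers of $\A$. Homomorphisms, subalgebras and congruences always refer to the operations of $\A$, and never to modalities. We abbreviate ``subdirectly irreducible'' to SI and use the following standard facts \cite{BS,GJKO}.
\begin{itemize}
\item[(F1)] $\V$ is locally finite. In its members, $x=y$ iff $x\leftrightarrow y=1$. Hence one congruence is contained in another iff the same holds for their classes of $1$. These classes are upsets.
\item[(F2)] $\V$ is congruence distributive and congruence permutable. Thus the Chinese remainder theorem holds: finitely many conditions $x\mathrel{\theta_i}x_i$ have a common solution iff $(x_i,x_j)\in\theta_i\vee\theta_j$ for all $i,j$.
\item[(F3)] A homomorphism from a subalgebra of a finite product in $\V$ onto an SI algebra factors through the restriction of a projection. Every SI member of $\V$ is a quotient of a subalgebra of $\A$.
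\item[(F4)] On a finite $D\in\V$, every operation preserving all congruences is given by a term with parameters from $D$. This follows from the Baker--Pixley theorem \cite{BP}, since the reflexive subalgebras of $D^2$ are congruences.
\item[(F5)] In an SI FL$_{ew}$-algebra without further operations, $x\vee y=1$ implies $x=1$ or $y=1$.
\end{itemize}

\begin{defn}
$\A$ is \emph{congruence-linear} if the congruences of each SI member of $\V$ form a chain.
\end{defn}
By (F3), this can be checked from the operation tables of $\A$. Often there is a simpler test.

\begin{prop}\label{test}
If $\A$ is a chain or $\Delta$ is a term operation, then $\A$ is congruence-linear. If all further operations of $\A$ are constants and $n=|A|$, then $\A$ is congruence-linear iff it validates $(p^n\to q^n)\vee(q^n\to p^n)$.
\end{prop}
\pf The upsets of a chain are nested. In the presence of $\Delta$, a congruence relating $1$ to another element relates $1$ to $0$, so all subalgebras of $\A$ are simple. The first assertion follows by (F1) and (F3).

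For the second, consider an SI member of $\V$. It has at most $n$ elements, so its idempotents are the elements $x^n$. The congruence classes of $1$ are exactly the principal upsets of idempotents. By (F5), the formula is valid in this algebra iff the idempotents form a chain. \epf

\begin{eg}\label{fork}
For an FL$_{ew}$-algebra $P$, let $P^+$ be obtained by adding a new top element $1$ as the unit of $\odot$. Put $x\to y=1$ if $x\le y$, put $1\to y=y$, and leave the other values unchanged. Identifying the two top elements gives a homomorphism $P^+\to P$. The algebra $\mathbb H=(\{0,1\}^2)^+$ is a five-element Heyting algebra. It is not congruence-linear.
\end{eg}

\section{Many-Valued Non-iterative Modal Logic}\label{s3}
\subsection{Syntax and derivation systems}
A \emph{signature} is a finite set of modalities, each with a finite arity, possibly zero. Formulas are built from variables by the modalities and by the operations of $\A$, which we call connectives. A formula has \emph{rank 0} if it contains no modality. It has \emph{rank 1} if it is built by connectives from formulas $\Box(\pi_1,\ldots,\pi_n)$ with all $\pi_i$ of rank 0. It is \emph{non-iterative} if it is built by connectives from rank-1 formulas and variables.

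\begin{defn}
A \emph{non-iterative system} $\LL$ consists of
\begin{enumerate}
\item all non-modal rules with finitely many premises that preserve the value $1$ in $\A$;
\item for each modality, the congruence rule from $p_1\leftrightarrow q_1,\ldots,p_n\leftrightarrow q_n$ to $\Box(\vec p)\leftrightarrow\Box(\vec q)$;
\item a set of \emph{proper rules}, each with finitely many rank-0 premises and a non-iterative conclusion.
\end{enumerate}
A proper rule without premises is an \emph{axiom}. The system is \emph{one-step} if all its proper rules have rank-1 conclusions, and \emph{finite} if it has finitely many proper rules.
\end{defn}
Item 1 may be replaced by any axiomatization of the consequence relation of $\A$. As in \cite{LL}, $\Gamma\vdash_\LL\varphi$ means that $\varphi$ can be derived from members of $\Gamma$ by substitution instances of the rules. This is global derivability. The \emph{theorems} are the formulas derivable from $\emptyset$.

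\subsection{Algebraic semantics}
An \emph{$\LL$-algebra} is a member of $\Q$ with an operation for each modality, such that every valuation sending the premises of a proper rule to $1$ sends its conclusion to $1$.

\begin{lem}[Lindenbaum Lemma]\label{lind}
$\Gamma\vdash_\LL\varphi$ iff every valuation in an $\LL$-algebra that sends $\Gamma$ to $1$ sends $\varphi$ to $1$.
\end{lem}
\pf Soundness is immediate. Conversely, let $\Theta$ be the set of consequences of $\Gamma$. The consequence relation of the finite algebra $\A$ is finitary. Hence for each $\psi\notin\Theta$ some homomorphism from the formulas to $\A$ sends $\Theta$, but not $\psi$, to $1$. The relation $\psi\leftrightarrow\psi'\in\Theta$ is therefore an intersection of kernels of homomorphisms into $\A$, and the quotient belongs to $\Q$. The congruence rules make the modalities well defined on it. The class of $1$ is $\Theta$, so the quotient is an $\LL$-algebra in which exactly the members of $\Theta$ get the value $1$. \epf

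\begin{lem}[Transport Lemma]\label{trans}
Let $B$ be an $\LL$-algebra, $C\in\Q$, and $i:C\to B$ a homomorphism. Let $r:B'\to C$ be a homomorphism on a subalgebra $B'$ of $B$ containing $i[C]$ and all elements $\Box(i\vec x)$. Suppose that $\LL$ is one-step or that $r\circ i$ is the identity. Then $\Box_C(\vec x)=r(\Box(i\vec x))$ makes $C$ an $\LL$-algebra.
\end{lem}
\pf Suppose a valuation $v$ in $C$ sends the premises of a proper rule to $1$. So does $i\circ v$, which therefore sends the conclusion to $1$. Under either hypothesis, the value of the conclusion under $v$ is the $r$-image of its value under $i\circ v$. \epf

\subsection{Coalgebraic semantics}
Let $T$ be a set functor. Assign to each $n$-ary modality a predicate lifting, that is, a natural family of maps $\lambda_S:(A^S)^n\to A^{TS}$. A coalgebra $\sigma:S\to TS$ with $S\ne\emptyset$ equips $\A^S$ with the operations $\Box(\vec f)=\lambda_S(\vec f)\circ\sigma$. It \emph{validates} the formulas that have value $1$ under all valuations in this algebra. A valuation in $\A^S$ also gives each rank-1 formula a value in $\A^{TS}$, without reference to $\sigma$.

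\begin{defn}
A system is \emph{coalgebraically complete} if, for some functor and predicate liftings, its theorems are exactly the formulas valid in some class of coalgebras.

A one-step system is \emph{one-step sound} for given $T$ and liftings if every valuation in any $\A^S$ that sends the premises of a proper rule to $1$ gives its conclusion the value $1$ in $\A^{TS}$. It is \emph{one-step complete} if, for every valuation in any $\A^S$, each rank-1 formula with value $1$ is derivable from the rank-0 formulas with value $1$.
\end{defn}
The two one-step notions are those of \cite{LL}.

\section{Filtration and Decidability}\label{s4}
Filtration of coalgebras cannot decide a system that is incomplete for them. We therefore filtrate algebras. An \emph{$n$-pointed} algebra is an algebra with $n$ distinguished elements, which homomorphisms must preserve. Two such algebras are \emph{equivalent} if there are homomorphisms between them in both directions.

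\begin{lem}[Finiteness Lemma]\label{fin}
If $\A$ is congruence-linear, then for each $n$ the finite $n$-pointed members of $\V$ fall into finitely many equivalence classes.
\end{lem}
\pf All algebras in this proof are finite $n$-pointed members of $\V$. Given $B$, consider its total congruence $\nabla$ together with the congruences $\theta$ for which $B/\theta$ is SI. By hypothesis, these are exactly the congruences whose upset is a chain. They form a tree with root $\nabla$. For $\theta$ in the tree, let $\theta^\circ$ be the meet of all $\psi\le\theta$ in the tree. Then $\nabla^\circ$ is the identity relation.

Suppose that $\theta$ has children $\theta_1,\ldots,\theta_k$, where $k\ge1$. Let $\psi\le\theta_i$ and $\psi'\le\theta_j$ be in the tree, with $i\ne j$. Then $\psi\vee\psi'=\theta$. Indeed, a smaller join would lie below $\theta_i$, since it belongs to the chain above $\psi$. The incomparable $\theta_i$ and $\theta_j$ would then both lie above $\psi'$, which is impossible. Distributivity now gives $\theta_i^\circ\vee\theta_j^\circ=\theta$. Since $\theta^\circ=\bigwedge_i\theta_i^\circ$, (F2) yields
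\begin{equation}\label{fibre}
B/\theta^\circ\;\cong\;B/\theta_1^\circ\times_{B/\theta}\cdots\times_{B/\theta}B/\theta_k^\circ .
\end{equation}

Choose one algebra from each isomorphism class of size at most $|A|$. This gives a finite list. For $E$ in the list, call two homomorphisms $C\to E$ and $C'\to E$ \emph{equivalent over $E$} if there are homomorphisms between $C$ and $C'$, in both directions, that commute with them. The class of a fibre product over $E$ depends only on the \emph{set} of classes of its factors: to map one such product into another, map an equivalent factor into each target factor.

A \emph{branch over $E$} is a map of the form $B/\theta^\circ\to B/\theta\cong E$, with $\theta$ in the tree of some $B$. We show by downward induction on $|E|$ that there are finitely many classes of branches over $E$. If $\theta$ is a leaf, the branch is an isomorphism. Otherwise, by (\ref{fibre}) and (F3), it is a fibre product of composites $C_i\to E_i\to E$, where $C_i\to E_i$ is a branch and $|E|<|E_i|\le|A|$. There are finitely many maps $E_i\to E$, and by induction finitely many classes of branches over each $E_i$. Thus the factors lie in finitely many classes over $E$, and so do their fibre products.

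Finally, every $B$ is the domain of a branch over the one-element algebra. \epf

\begin{thm}[Finite Algebra Property]\label{fap}
Let $\A$ be congruence-linear and let $\LL$ be a non-iterative system. If $\Gamma$ is finite and $\Gamma\nvdash_\LL\varphi$, then some valuation in a finite $\LL$-algebra sends $\Gamma$, but not $\varphi$, to $1$. If $\LL$ is finite, derivability from finite sets is decidable.
\end{thm}
\pf Take a refuting valuation in an $\LL$-algebra $B$. Let $\vec b$ list the values of all subformulas of $\Gamma\cup\{\varphi\}$. Let $C_0$ be the subalgebra generated by $\vec b$, and let $C_{k+1}$ be generated by $C_k$ and the values of the modalities on $C_k$. All these algebras are finite.

By Lemma~\ref{fin}, for some $k<l$ there is a homomorphism $C_l\to C_k$ fixing $\vec b$. Its restriction is an endomorphism of $C_{k+1}$ with image in $C_k$. Let $r$ be an idempotent positive power of this endomorphism, and let $C\subseteq C_k$ be the image of $r$. Apply Lemma~\ref{trans} to $r$ and the inclusion $C\to B$. This makes $C$ a finite $\LL$-algebra. Since $r$ fixes $\vec b$, induction shows that each subformula keeps its value.

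For finite $\LL$, we can enumerate both the derivations and the finite $\LL$-algebras, the latter as subalgebras of finite powers of $\A$ with operations. This gives a decision procedure. \epf

For the theorems of a one-step system, a different hypothesis also suffices. It will explain the form of the results in the next section.

\begin{prop}\label{local}
Suppose $\A$ has a homomorphism onto its least subalgebra, as Heyting algebras and algebras with canonical constants do. Then every finite one-step system over $\A$ has a decidable set of theorems.
\end{prop}
\pf Let a valuation $v$ in an $\LL$-algebra $B$ refute a formula $\varphi$ of modal depth $d$. As $B$ is a nontrivial member of $\Q$, it maps into $\A$, and its least subalgebra $C_0$ is isomorphic to that of $\A$. So there is a homomorphism $r:B\to C_0$. Let $C_{k+1}$ be generated by $C_k$, the values of the variables of $\varphi$, and the values of the modalities on $C_k$. On $C_0\times\cdots\times C_{d+1}$ define
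\[\Box(\vec x)_0=r(\Box(\vec x_0)),\qquad \Box(\vec x)_{k+1}=\Box(\vec x_k).\]
One-step rules hold in each coordinate, so this is a finite $\LL$-algebra. Under $p\mapsto(r(vp),vp,\ldots,vp)$, a subformula of depth $j$ has its original value in all coordinates $k>j$. Hence $\varphi$ is refuted, and decidability follows as before. \epf

\section{Undecidability}\label{s5}
\subsection{Points and pointers}\label{points}
Assume that $\A$ is not congruence-linear. By (F3), there are a subalgebra $D$ of $\A$ and a surjective homomorphism $\rho:D\to E$ such that $E$ is SI and has incomparable congruences $\alpha,\beta$. We use the same letters for their preimages in $D$. By (F1), choose $a,b\in D$ with
\[(a,1)\in\alpha\setminus\beta,\qquad(b,1)\in\beta\setminus\alpha.\]
The congruence $\ker\rho$ is meet-irreducible in a finite distributive lattice, hence meet-prime. So the meet of all congruences not contained in $\ker\rho$ is itself not contained in $\ker\rho$. We can therefore choose $m\in D$ such that $\rho(m)\ne1$ and
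\begin{equation}\label{star}
\text{every congruence of $D$ is contained in $\ker\rho$ or relates $m$ to $1$.}
\end{equation}
Being incomparable, $\alpha$ and $\beta$ are neither trivial nor total on $E$. Thus both relate $m$ to $1$, and neither relates $0$ to $1$.

Introduce a nullary modality $c_d$ for each $d\in D$.
\begin{defn}
A \emph{point} of an algebra $B$ with these modalities is a homomorphism $h:B\to E$ such that $h(c_d)=\rho(d)$ for all $d$. We write $h\sim_\alpha h'$ if $h(x)\ra h'(x)$ for all $x\in B$, and similarly for $\beta$.
\end{defn}

The language need not express its truth values, but it can express any condition on finitely many values at a point. For $\Phi\subseteq E^n$, define $j_\Phi:D^n\to D$ by
\[j_\Phi(\vec d)=1\ \text{ if }\rho(\vec d)\in\Phi,\qquad j_\Phi(\vec d)=m\ \text{ otherwise.}\]
By (\ref{star}), this operation preserves all congruences. By (F4), it is given by a term with parameters. Replace each parameter $d$ by $c_d$ and the arguments by formulas $\vec\varphi$, and call the result $[\Phi(\vec\varphi)]$. Since $\rho$ is onto, under any valuation and at any point $h$,
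\[h([\Phi(\vec\varphi)])=1\quad\text{iff}\quad h(\vec\varphi)\in\Phi.\]
We shall describe conditions in words, with $h$ standing for the point. If the formulas $\vec\varphi$ have rank 1, so does $[\Phi(\vec\varphi)]$.

\begin{defn}
A \emph{pointer} $K$ is a family of unary modalities $K_e$, $e\in E$, with the rank-1 axioms
\begin{gather*}
[\,h(K_ep)=1\text{ for exactly one }e\,],\\
[\,\text{if }h(K_{e_1}p_1)=\cdots=h(K_{e_n}p_n)=1,\text{ then }h(K_{\omega(\vec e)}\,\omega(\vec p))=1\,],
\end{gather*}
for every connective $\omega$ of arity $n\ge0$ and all $\vec e\in E^n$.
\end{defn}
In an algebra satisfying these axioms, each point $h$ determines a homomorphism $h^K:B\to E$, where $h^K(x)$ is the unique $e$ with $h(K_ex)=1$. A condition on $h^K(\varphi)$ is a condition on the values of the formulas $K_e\varphi$, so it may appear inside brackets.

Our models will come from bipartite graphs, whose two sides we call \emph{nodes} and \emph{links}. Let $X$ be the set of edges of such a graph. Let $B_X$ consist of the functions $f:X\to D$ such that
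\[f(x)\ra f(y)\text{ if $x,y$ share a node},\qquad f(x)\rb f(y)\text{ if $x,y$ share a link}.\]
This is a subalgebra of $D^X$, hence a member of $\Q$. It contains the constant functions and all functions into $\{m,1\}$. Interpret $c_d$ by the constant function $d$, and put $h_x(f)=\rho(f(x))$. The following properties are immediate.
\begin{itemize}
\item[(M1)] Each $h_x$ is a point. Edges sharing a node give $\sim_\alpha$-related points, and edges sharing a link give $\sim_\beta$-related points.
\item[(M2)] A bracketed formula has value $1$ at $x$ if $h_x$ satisfies its condition, and value $m$ otherwise.
\item[(M3)] A graph endomorphism $s$ preserving the two sides gives an endomorphism $G(f)=f\circ s$ of $B_X$, and $h_x\circ G=h_{s(x)}$.
\item[(M4)] Every map $\xi:X\to X$ is realized by a pointer. Put $K_ef(x)=1$ if $h_{\xi(x)}(f)=e$, and $K_ef(x)=m$ otherwise. The pointer axioms hold, and $h_x^K=h_{\xi(x)}$.
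\end{itemize}

\subsection{Derivability from premises}\label{premises}
A \emph{tile system} is a finite set $\Sigma$ with relations $R_1,R_2\subseteq\Sigma^2$. A \emph{tiling} is a map $\vartheta:\mathbb N^2\to\Sigma$ with $(\vartheta(\mathbf u),\vartheta(\mathbf u+\mathbf e_i))\in R_i$ for all $\mathbf u$ and $i$, where $\mathbf e_1,\mathbf e_2$ are the unit vectors. A word $w=w_0\cdots w_k$ \emph{extends} if some tiling has $\vartheta(l,0)=w_l$ for all $l\le k$.

Fix a tile system for which it is undecidable whether a word extends. One is given by the usual coding of a universal Turing machine (see \cite{BGG}): rows describe successive configurations, no tile carries the halting state, and $w$ gives the initial configuration up to a tile that forces blanks to its right. After adding a checkerboard colour to the tiles, we may assume that $R_1$ and $R_2$ are irreflexive.

Let $\Sigma'=\{(i,t_1,t_2)\mid(t_1,t_2)\in R_i\}$. For $t\in\Sigma$ and $r=(i,t_1,t_2)\in\Sigma'$, the pair $(t,r)$ has \emph{type} $i{+}$ if $t=t_1$, type $i{-}$ if $t=t_2$, and no type otherwise. Introduce nullary modalities $z_v$ for $v\in\Sigma\cup\Sigma'$. A point $h$ has \emph{node label} $t$ if $t$ is the only member of $\Sigma$ with $h(z_t)\ra1$. It has \emph{link label} $r$ if $r$ is the only member of $\Sigma'$ with $h(z_r)\rb1$. If it has both labels, its type is that of the pair, when this exists. Thus $\sim_\alpha$ preserves node labels and $\sim_\beta$ preserves link labels.

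We need one more formula. Put $N=|A|$, and let $F$ be the free algebra of $\V$ on generators $y_d$ ($d\in D$) and $x_1,\ldots,x_N$. Map $F$ into $D^{D^N}$ by sending $y_d$ to the constant $d$ and $x_l$ to the $l$th projection. Let $P$ be the image, and let $\chi(\vec y,\vec x)$ be the meet of the finitely many elements sent to $1$. By (F1), every homomorphism on $F$ that sends $\chi$ to $1$ factors through $P$.

\begin{defn}
The system $\LL_0$ has the modalities $c_d$ and $z_v$, unary modalities $G_0,G_1,G_2$, and one pointer for each type $\kappa$. We write $h^\kappa$ for the homomorphism given by this pointer and $hG_j$ for $h\circ G_j$. The axioms are
\begin{itemize}
\item[(A1)] $G_j\,\omega(p_1,\ldots,p_n)\leftrightarrow\omega(G_jp_1,\ldots,G_jp_n)$, for each $j$ and connective $\omega$;
\item[(A2)] the pointer axioms;
\item[(A3)] $[\,$if $h$ has a type, then $h(G_0p)\ra h^{i+}(p)\rb h^{i-}(p)\ra h(G_ip)\,]$, for $i=1,2$;
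\item[(A4)] $\chi(\vec c,G_0p_1,\ldots,G_0p_N)$.
\end{itemize}
The set $\Gamma_0$ consists of all formulas $G_jc_d\leftrightarrow c_d$ and $G_0z_v\leftrightarrow z_v$, together with
\begin{gather*}
[\,\text{if $h$ has a type, then $hG_1$ and $hG_2$ have that type}\,],\\
[\,\text{for each type $\kappa$, $h^\kappa$ is a point of type $\kappa$}\,].
\end{gather*}
\end{defn}
The axioms have rank 1. The members of $\Gamma_0$ have no variables, and the only modalities occurring in them under another modality are nullary. Say that a point $h$ \emph{displays} $w_0\cdots w_k$ if $hG_1^l$ has node label $w_l$ for all $l\le k$. Put
\[\varphi_w=G_0[\,\text{$h$ has no type or does not display $w$}\,].\]

\begin{lem}[Existence Lemma]\label{exist}
Let $B$ be an $\LL_0$-algebra with $G_0c_d=c_d$ for all $d$. If $G_0[\Phi(\vec b)]\ne1$ for some elements $\vec b$ of $B$, then $h(\vec b)\notin\Phi$ for some point $h$.
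\end{lem}
\pf Write $u=[\Phi(\vec b)]$. Choose a homomorphism $k:B\to\A$ with $k(G_0u)\ne1$. By (A1), $g=k\circ G_0$ is a homomorphism, and $g(c_d)=k(c_d)$. List its image as $g(x_1),\ldots,g(x_N)$, with repetitions if necessary. By (A4), this image is a quotient of $P$, under a map sending the constant $d$ to $g(c_d)$.

Pass to an SI quotient $E'$ of $g[B]$ in which $g(u)$ remains different from $1$, and let $g':B\to E'$ be the composite. By (F3), the map $P\to E'$ factors through a projection. So there is a surjective homomorphism $\rho':D\to E'$ with $\rho'(d)=g'(c_d)$. Choose $\vec d$ with $\rho'(\vec d)=g'(\vec b)$. Then
\[\rho'(j_\Phi(\vec d))=g'(u)\ne1.\]
Hence $\rho(\vec d)\notin\Phi$ and $\rho'(m)\ne1$. By (\ref{star}), $\rho=\rho''\circ\rho'$ for some homomorphism $\rho''$. The point $h=\rho''\circ g'$ is as required. \epf

\begin{lem}[Grid Lemma]\label{grid}
Let $W$ be a set of points of an $\LL_0$-algebra, each of which has a type. Suppose that for every $h\in W$,
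\begin{enumerate}
\item each $hG_j$ is in $W$ and has the type of $h$;
\item $hG_0$ has the node label of $h$;
\item for each type $\kappa$, $h^\kappa$ is in $W$ and has type $\kappa$.
\end{enumerate}
Then every word displayed by a member of $W$ extends.
\end{lem}
\pf For $g,g'\in W$, write $g\to_i g'$ if
\[g\sim_\alpha x\sim_\beta y\sim_\alpha g'\]
for some $x,y\in W$ of types $i{+}$ and $i{-}$, respectively. In this situation $x$ and $y$ have a common link label $(i,t_1,t_2)$, so $g$ and $g'$ have node labels $t_1$ and $t_2$, with $(t_1,t_2)\in R_i$.

By (A3) and item 3, $gG_0\to_i gG_i$ for every $g\in W$. Composition with $G_j$ preserves $\sim_\alpha$ and $\sim_\beta$, and it preserves types by item 1. Hence $g\to_i g'$ implies $gG_j\to_i g'G_j$. It follows that replacing any one occurrence of $G_0$ by $G_i$ in $hG_{j_1}\cdots G_{j_n}$, where $h\in W$, is a $\to_i$-step.

Let $h\in W$ display $w$. For $n>|w|$ and $0\le k,l\le n$, put
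\[h_{k,l}=h\,G_1^kG_0^{n-k}G_2^lG_0^{n-l}.\]
Then $h_{k,l}\to_1h_{k+1,l}$ and $h_{k,l}\to_2h_{k,l+1}$ whenever these are defined. So the node labels tile a square of side $n+1$. By item 2, $h_{k,0}$ has the node label of $hG_1^k$, so the bottom row starts with $w$. K\"onig's lemma gives a tiling of $\mathbb N^2$ with the same property. \epf

\begin{lem}[Reduction Lemma]\label{red}
$\Gamma_0\vdash_{\LL_0}\varphi_w$ iff $w$ does not extend.
\end{lem}
\pf Suppose $\Gamma_0\nvdash_{\LL_0}\varphi_w$. By Lemmas~\ref{lind} and~\ref{exist}, some $\LL_0$-algebra satisfying $\Gamma_0$ has a point that has a type and displays $w$. By $\Gamma_0$, the set of all points having a type satisfies the hypotheses of Lemma~\ref{grid}. Hence $w$ extends.

Conversely, let a tiling $\vartheta$ extend $w$. Form the bipartite graph whose nodes are the $\mathbf u\in\mathbb N^2$ and whose links are the pairs $(\mathbf u,i)$, with $(\mathbf u,i)$ adjacent to $\mathbf u$ and $\mathbf u+\mathbf e_i$. Label $\mathbf u$ by $\vartheta(\mathbf u)$, and label $(\mathbf u,i)$ by $(i,\vartheta(\mathbf u),\vartheta(\mathbf u+\mathbf e_i))$. In $B_X$, put
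\[
z_t(x)=\begin{cases}1&\text{if the node of $x$ has label $t$,}\\ b&\text{otherwise,}\end{cases}
\]
\[
z_r(x)=\begin{cases}1&\text{if the link of $x$ has label $r$,}\\ a&\text{otherwise.}\end{cases}
\]
By the choice of $a$ and $b$, these functions belong to $B_X$, and $h_x$ has the labels of the two ends of $x$.

Let $G_0$ be the identity, and let $G_i$ be induced by translation by $\mathbf e_i$. At an edge with node $\mathbf u$, let the pointers for $i{+}$ and $i{-}$ select the edges joining $(\mathbf u,i)$ to $\mathbf u$ and to $\mathbf u+\mathbf e_i$, respectively. These edges have types $i{+}$ and $i{-}$, and translations preserve types. By (M1)--(M4), axioms (A1)--(A3) and all members of $\Gamma_0$ hold. Axiom (A4) holds at each edge by the definition of $\chi$. Finally, $\varphi_w$ has value $m$ at any edge of the origin. \epf

\begin{thm}[Dichotomy]\label{dich}
For a truth algebra $\A$, the following are equivalent.
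\begin{enumerate}
\item $\A$ is congruence-linear.
\item Derivability from finite sets is decidable in every finite non-iterative system over $\A$.
\item Derivability from finite sets is decidable in every system over $\A$ given by finitely many rank-1 axioms.
\end{enumerate}
If these conditions fail, then in one system as in item 3 some fixed finite set has an undecidable set of consequences.
\end{thm}
\pf Theorem~\ref{fap} gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. If item 1 fails, apply Lemma~\ref{red}. \epf

\subsection{Theorems of non-iterative systems}
By Proposition~\ref{local}, the premises cannot always be removed from item 3. With canonical constants, however, they can be removed at the cost of one axiom that is not of rank 1. The idea is to force a label on a successor by connecting it to a distinguished point.

\begin{thm}\label{lewis}
Let $\A$ be a truth algebra with canonical constants. Then every finite non-iterative system over $\A$ has a decidable set of theorems iff $\A$ is congruence-linear. The same holds for systems whose proper rules are all axioms.
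\end{thm}
\pf One direction is Theorem~\ref{fap}. Suppose $\A$ is not congruence-linear, and keep the notation above. Now $D=\A$. We extend $\LL_0$ to a system $\LL_1$, first by the axioms $c_d\leftrightarrow\bar d$ and $G_0p\leftrightarrow p$. Every homomorphism into $E$ is then a point.

Write $h^1=hG_1$ and $h^2=hG_2$, and let $\kappa$ range over $1$, $2$ and the four types. The \emph{prescribed type} of $h^\kappa$ is the type of $h$ if $\kappa\in\{1,2\}$, and is $\kappa$ otherwise. For each $v\in\Sigma\cup\Sigma'$, add a nullary modality $z'_v$ and a pointer $Y^v$. For $t\in\Sigma$ and $r\in\Sigma'$, call $h$ \emph{$t$-marked} if $h(z'_t)\rb1$, and \emph{$r$-marked} if $h(z'_r)\ra1$. For each $\kappa$, add pointers $P^\kappa,Q^\kappa$ and nullary modalities $u_{\kappa,t,r}$. Besides the new pointer axioms, add the bracketed forms of the following conditions, for all values of the indices.
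\begin{itemize}
\item[(B1)] If $h$ is $t$-marked, it has node label $t$. If it is $r$-marked, it has link label $r$.
\item[(B2)] $h(Y^v_ep)\in\{0,1\}$.
\item[(B3)] If $h$ has a type, then $h(u_{\kappa,t,r})=1$ for some pair $(t,r)$ of the type prescribed for $h^\kappa$.
\item[(B4)] If $h(u_{\kappa,t,r})=1$, then
\[h^\kappa(p)\ra h^{P^\kappa}(p)\rb h^{Y^t}(p)\quad\text{and}\quad h^\kappa(p)\rb h^{Q^\kappa}(p)\ra h^{Y^r}(p).\]
\end{itemize}

In an $\LL_1$-algebra, let $W$ consist of the points $h$ such that $h$ has a type and $h^{Y^v}$ is $v$-marked for every $v$. We check the hypotheses of Lemma~\ref{grid}. They are trivial for $G_0$. Given $h\in W$ and $\kappa$, take $(t,r)$ from (B3). By (B4), $h^{P^\kappa}$ is $t$-marked. By (B1) it has node label $t$, and hence so does $h^\kappa$. In the same way, $h^\kappa$ has link label $r$. Thus it has the prescribed type.

By (A3), a chain of $\sim_\alpha$- and $\sim_\beta$-steps connects $h=hG_0$ to $h^\kappa$. Neither congruence relates $0$ to $1$. So by (B2), the homomorphism given by $Y^v$ does not change along the chain. Hence $h^\kappa\in W$.

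Membership in $W$ is a condition on the values of finitely many variable-free formulas. We can therefore form
\[\psi_w=G_0[\,h\notin W\text{ or $h$ does not display $w$}\,].\]
If $\psi_w$ is not a theorem, then $w$ extends, by Lemmas~\ref{lind}, \ref{exist} and~\ref{grid}.

Conversely, suppose $w$ extends, and enlarge the graph in the proof of Lemma~\ref{red}. For each label $v$, add a spare vertex with label $v$, and an unlabelled \emph{hub} on the opposite side adjacent to exactly the vertices labelled $v$. On each side, also add an unlabelled \emph{universal} vertex, adjacent to all vertices of the other side except the hubs. The two translations extend to graph endomorphisms that send each new vertex to the universal vertex of its side. Define $B_X$, $z_v$ and $G_j$ as before. Every new edge has an unlabelled end, so only the old edges have types.

Let $z'_v$ be $1$ on the edges of the hub of $v$. Elsewhere let it be $a$ if $v\in\Sigma$, and $b$ if $v\in\Sigma'$. Let $x_v$ be the edge joining that hub to the spare vertex labelled $v$. Let $Y^v_ef$ be the constant $1$ if $h_{x_v}(f)=e$, and the constant $0$ otherwise. Then (B1), (B2) and the pointer axioms for $Y^v$ hold.

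At an old edge $x$, keep the four original pointers. For each $\kappa$, the construction gives an old edge $x^\kappa$ with $h_x^\kappa=h_{x^\kappa}$. Let $(t,r)$ be its labels, and put $u_{\kappa,t,r}(x)=1$. Let $P^\kappa$ select the edge from the node of $x^\kappa$ to the hub of $t$, and let $Q^\kappa$ select the edge from the link of $x^\kappa$ to the hub of $r$. Give all other values of the modalities $u_{\kappa,t,r}$ the value $m$, and choose the remaining pointer targets arbitrarily. By (M1)--(M4), we obtain an $\LL_1$-algebra. It refutes $\psi_w$ at an old edge of the origin. \epf

\subsection{Theorems of one-step systems}
We now remove the premises while staying within rank 1 and using no additional connectives. The labels will be stored in subalgebras of truth values.

\begin{thm}\label{pure}
For some $n$, there is a finite set of rank-1 axioms over the FL$_{ew}$-algebra $(\text{\rm\L}_{n+1}\times\text{\rm\L}_{n+1})^+$ whose set of theorems is undecidable.
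\end{thm}
\pf Construct $\LL_0$, $\Gamma_0$ and $\varphi_w$ over the algebra $\mathbb H$ of Example~\ref{fork}. Take $D=E=\mathbb H$, let $\alpha$ and $\beta$ be the kernels of the first and second coordinate maps, and put $a=(1,0)$, $b=(0,1)$ and $m=(1,1)$. Throughout, the added top element is regarded as having both coordinates $1$.

Choose distinct primes $\ell_v$ for $v\in\Sigma\cup\Sigma'$, and let $n$ be their product. Put $S=\text{\L}_{n+1}$ and $\A^*=(S\times S)^+$. Let $S_v$ be the subalgebra of $S$ consisting of the multiples of $1/\ell_v$.

The term $\delta(x)=x^n$ maps $\A^*$ onto its subalgebra $\mathbb H$ and fixes $\mathbb H$ pointwise. So if $B$ is a subalgebra of $(\A^*)^I$, then $\delta[B]=B\cap\mathbb H^I$ is a subalgebra of a power of $\mathbb H$. Each modality $\Box$ on $B$ induces the operation $\delta\circ\Box$ on $\delta[B]$. Let $\varphi^\delta$ result from $\varphi$ by applying $\delta$ to every variable and every modal subformula. This translation preserves rank 1, and $\varphi^\delta$ is valid in $B$ iff $\varphi$ is valid in $\delta[B]$.

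The characteristic function of any $U\subseteq S$ is a term operation of $S$ (see \cite[Section 2]{LL}). Let $\eta_U$ be the double negation of such a term. In $\A^*$, its value is $1$, $a$, $b$ or $0$, according as both coordinates, only the first, only the second, or neither lies in $U$. Put
\[U_1=\{1/\ell_t\mid t\in\Sigma\},\qquad U_2=\{1/\ell_r\mid r\in\Sigma'\},\qquad\varepsilon=\eta_{U_1\cup U_2}.\]
To each nullary modality $y$ of $\LL_0$ assign a unary term $\zeta_y$:
\begin{gather*}
\zeta_{c_0}=0,\quad\zeta_{c_1}=1,\quad\zeta_{c_a}=\eta_{U_1},\quad\zeta_{c_b}=\eta_{U_2},\quad\zeta_{c_m}=\eta_{U_1}\vee\eta_{U_2},\\
\zeta_{z_t}=\eta_{U_2\cup\{1/\ell_t\}},\qquad\zeta_{z_r}=\eta_{U_1\cup\{1/\ell_r\}}.
\end{gather*}
At the element $(1/\ell_t,1/\ell_r)$, the term $\zeta_y$ takes the value that $y$ has, in the proof of Lemma~\ref{red}, at an edge with labels $(t,r)$.

For $\gamma\in\Gamma_0$, obtain $\gamma^*(p)$ from $\gamma^\delta$ by replacing each occurrence of a nullary modality $y$ under another modality by $\zeta_y(p)$. Add a nullary modality $o$ and a unary modality $\boxtimes$. Let $\LL^*$ be the system over $\A^*$ whose axioms are the $\delta$-translations of the axioms of $\LL_0$, together with
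\[\varepsilon(o),\qquad y\leftrightarrow\zeta_y(o),\qquad\boxtimes1,\qquad\boxtimes(\varepsilon(p))\to\gamma^*(p),\]
for all such $y$ and $\gamma$. All these axioms have rank 1. We claim that $\varphi_w^\delta$ is a theorem iff $w$ does not extend.

In any $\LL^*$-algebra $B$, we have $\boxtimes(\varepsilon(o))=1$. Hence $\gamma^\delta=\gamma^*(o)=1$ for every $\gamma\in\Gamma_0$. Thus $\delta[B]$ is an $\LL_0$-algebra satisfying $\Gamma_0$. If $w$ does not extend, then $\varphi_w^\delta$ is valid in $B$ by Lemma~\ref{red}. So it is a theorem.

Suppose $w$ extends, and take the algebra $B_X\subseteq\mathbb H^X$ from the proof of Lemma~\ref{red}. Let $B$ consist of the functions $f:X\to\A^*$ such that
\begin{itemize}
\item $f(x)\in(S_t\times S_r)^+$ when $x$ has labels $(t,r)$;
\item first coordinates agree on edges sharing a node, and second coordinates agree on edges sharing a link.
\end{itemize}
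This is a subalgebra of $(\A^*)^X$, and $\delta[B]=B_X$. Keep the nullary modalities of $B_X$, and extend the unary ones by first applying $\delta$ to the argument. Put $o(x)=(1/\ell_t,1/\ell_r)$ at an edge with labels $(t,r)$. Put $\boxtimes f=1$ if $f=1$, and $\boxtimes f=0$ otherwise.

Since $S_v\cap(U_1\cup U_2)=\{1/\ell_v\}$, the only solution of $\varepsilon(f)=1$ in $B$ is $o$. Also $y=\zeta_y(o)$ for each $y$, so $\gamma^*(o)=\gamma^\delta=1$ for each $\gamma\in\Gamma_0$. Thus all axioms of $\LL^*$ hold in $B$, while $\varphi_w^\delta$ fails. \epf

\section{Soundness and Completeness}\label{s6}
We return to an arbitrary truth algebra. Following the classical construction of \cite{SP}, we associate a functor with each one-step system.

\begin{defn}
Let $\LL$ be a one-step system. The set $M_\LL S$ consists of the families $\nu$ of maps $\nu_\Box:(A^S)^n\to A$, one for each $n$-ary modality, with the following property: if a valuation in $\A^S$ sends the premises of a proper rule to $1$, then its conclusion evaluates to $1$ when each $\Box$ is read as $\nu_\Box$. For $g:S\to S'$, put $(M_\LL g(\nu))_\Box(\vec f)=\nu_\Box(\vec f\circ g)$. The lifting for $\Box$ is $\lambda_S(\vec f)(\nu)=\nu_\Box(\vec f)$.
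\end{defn}
By construction, $\LL$ is one-step sound for $M_\LL$. Moreover, the $M_\LL$-coalgebras on $S$ correspond exactly to the $\LL$-algebra structures on $\A^S$.

\begin{prop}\label{primal}
If $\A$ is primal, every one-step system $\LL$ is one-step complete for $M_\LL$.
\end{prop}
\pf Fix a valuation in $\A^S$, and let $\Theta$ be the set of rank-0 formulas with value $1$. Suppose $\gamma$ has rank 1 and $\Theta\nvdash_\LL\gamma$. Then $S\ne\emptyset$, since otherwise $0\in\Theta$. By Lemma~\ref{lind}, there are a valuation $v$ in an $\LL$-algebra $B$ sending $\Theta$ to $1$ and a homomorphism $k:B\to\A$ with $k(v(\gamma))\ne1$.

Let $C\subseteq\A^S$ be generated by the values of the variables of $\gamma$. Because $v$ sends $\Theta$ to $1$, it induces a homomorphism $i:C\to B$. By primality, $C$ consists of all functions constant on the blocks of a finite partition of $S$. Choosing a representative of each block gives a retraction $r:\A^S\to C$. As in Lemma~\ref{trans}, the maps $\nu_\Box(\vec f)=k(\Box(i(r\vec f)))$ form an element of $M_\LL S$. At this element, $\gamma$ has the value $k(v(\gamma))\ne1$. \epf

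\begin{lem}[Covering Lemma]\label{cover}
Suppose that every system over $\A$ given by finitely many rank-1 axioms is coalgebraically complete. Then every finite nontrivial $R\in\Q$ is a quotient of a finite power of $\A$.
\end{lem}
\pf Take unary modalities $K_e$, $e\in R$, with the axioms
\begin{gather*}
\bigvee_eK_ep,\qquad\neg(K_ep\odot K_{e'}p)\quad(e\ne e'),\\
K_{e_1}p_1\odot\cdots\odot K_{e_n}p_n\to K_{\omega(\vec e)}\,\omega(\vec p),
\end{gather*}
for all connectives $\omega$ and all $\vec e$. They hold in $R$ if $K_e$ is the characteristic function of $\{e\}$. Hence $\neg\bigodot_eK_ep_e$ is not a theorem. By hypothesis, some coalgebra on a set $S$ validates the axioms and has a state $s$ and functions $f_e\in A^S$ with $x=\bigodot_e(K_ef_e)(s)\ne0$.

Choose a homomorphism $q$ from the FL$_{ew}$-reduct of $\A$ onto an SI FL$_{ew}$-algebra with $q(x)\ne0$. By (F5) and the first two axioms, for each $f\in A^S$ one of the elements $q((K_ef)(s))$ is $1$ and the others are $0$. Let $h(f)$ be the index of the former. The third axiom makes $h:\A^S\to R$ a homomorphism, and $q(x)\ne0$ gives $h(f_e)=e$. The functions $f_e$ determine a finite partition of $S$. The functions constant on its blocks form a copy of a finite power of $\A$, which $h$ maps onto $R$. \epf

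\begin{thm}\label{compl}
For a truth algebra $\A$, the following are equivalent.
\begin{enumerate}
\item Every SI member of $\V$ is simple and is a quotient of $\A$.
\item The theorems of every one-step system $\LL$ are exactly the formulas valid in all $M_\LL$-coalgebras.
\item Every system given by finitely many rank-1 axioms is coalgebraically complete.
\end{enumerate}
If $\A$ is directly indecomposable, these conditions hold iff $\A$ is primal.
\end{thm}
\pf Assume item 1. Soundness in item 2 is clear. Since $\A$ is congruence-linear, Theorem~\ref{fap} shows that each non-theorem fails in a finite $\LL$-algebra $C$. By (F2), both $C$ and $\A$ are the products of their quotients by maximal congruences. Each simple factor of $C$ is therefore a direct factor of $\A$, and $\A^n\cong C\times C'$ for some $n\ge1$ and $C'$.

There are homomorphisms $C\to\A\to\A^n\to C'$. Thus the projection $r:\A^n\to C$ has a section $i$. By Lemma~\ref{trans}, with the roles of the two maps exchanged, $\Box(\vec f)=i(\Box(r\vec f))$ makes $\A^n$ an $\LL$-algebra. The embedding $i$ preserves the modalities. So the non-theorem fails in an $M_\LL$-coalgebra with $n$ states. This proves item 2, which implies item 3.

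Assume item 3. By (F3) and Lemma~\ref{cover}, each SI member of $\V$ is a quotient of a finite power of $\A$, and hence of $\A$. Suppose that such a quotient $\A/\theta$ is not simple. Choose a maximal proper congruence $\alpha\supsetneq\theta$, and let $k$ exceed the number of congruences of $\A$. Let $R\subseteq\A^k$ consist of the tuples whose coordinates are all $\alpha$-related. Lemma~\ref{cover} gives a surjective homomorphism $\A^n\to R$.

The $k$ coordinate maps $R\to\A/\theta$ are onto. Their kernels are distinct, because a single coordinate can be changed within an $\alpha$-class that contains two $\theta$-classes. By (F3), each of the composites $\A^n\to\A/\theta$ factors through a projection. They all induce the same nonconstant map to $\A/\alpha$, so they factor through the same projection. This gives $k$ distinct congruences of $\A$, a contradiction. Thus item 1 holds.

A primal algebra is simple and has no proper subalgebra, so it satisfies item 1 by (F3). Conversely, a directly indecomposable $\A$ satisfying item 1 is simple. Each of its subalgebras has an SI quotient, which must be isomorphic to $\A$. So $\A$ has no proper subalgebra, and each element is the value of a variable-free term. By (F4), $\A$ is primal. \epf

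\begin{eg}
An algebra with $\Delta$ and canonical constants is simple, hence primal by (F4). In this language every one-step system is therefore both one-step complete and complete for its functor $M_\LL$.

Now let $\A$ be a {\L}ukasiewicz chain or a valuation algebra with at least three elements. It is simple and has the subalgebra $R=\{0,1\}$. The axioms in the proof of Lemma~\ref{cover} are consistent for this $R$. No coalgebra validates them, since that proof would give a homomorphism $\A\to\A^S\to R$. Over $\text{\L}_3$, the two axioms
\[\Box\neg p\leftrightarrow\neg\Box p,\qquad\Box p\vee\neg\Box p\]
already have this property. They hold for the identity operation on $\{0,1\}$, and they cannot both hold when $p$ is constantly $\frac12$. Nevertheless, in all three languages every finite non-iterative system is decidable, by Proposition~\ref{test} and Theorem~\ref{fap}.
\end{eg}

\section{Concluding Remarks}\label{s7}
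In two-valued logic, completeness and decidability of rank-1 systems come from the same finite model construction. Over finite expansions of FL$_{ew}$-algebras they separate. For directly indecomposable algebras, coalgebraic completeness of all one-step systems amounts to primality. Decidability of derivability in all finite one-step systems amounts to the much weaker condition of congruence-linearity. When that condition fails, two incomparable congruences let information pass between states independently of the modalities, and rank-1 axioms with finitely many premises can use this to describe a grid.

Several questions remain. We have not characterized the algebras over which all finite one-step systems have decidable sets of \emph{theorems}. Theorem~\ref{fap} and Proposition~\ref{local} give sufficient conditions, and Theorem~\ref{pure} shows that some condition is needed. The algebra in that theorem is large, and a small example would be of interest. We also do not know how the complexity of derivability in the congruence-linear case depends on the length of the congruence chains. Finally, our proofs use the finiteness of $\A$ throughout, so the corresponding classifications for infinite algebras require other methods.

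\end{document}
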